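\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\A}{\mathbb A}
\newcommand{\w}{\mathfrak w}
\newcommand{\one}{\mathbf 1}
\newcommand{\calL}{\mathcal L}
\newcommand{\calD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A resolvent criterion for pathwise well-posedness]{A resolvent criterion for stochastic flows and for pathwise well-posedness of systems with boundary input delay}
\author{Claude}
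\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ generate a strongly continuous semigroup on a Hilbert space and put $\w(A)=\limsup_{\varepsilon\to0}\varepsilon^2|\{\eta\in\R:\|R(\alpha+i\eta,A)\|>\varepsilon\}|$ for large $\alpha$. We prove that $dX=AX\,dt+MX\,dW$, with $M$ bounded and $W$ a scalar Brownian motion, generates a flow of bounded operators if $\w(A)\|M\|^2$ is small. If $A$ has infinite multiplicity and $\w(A)\mu^2$ is large, some $M$ of norm at most $\mu$ destroys the flow almost surely. For such $A$, the flow therefore exists for every $M$ if and only if $\w(A)=0$. For quasi-contractive semigroups, the same smallness condition makes every regular system with boundary input delay well-posed path by path. For a fractionally damped Schr\"odinger system on a half-space, the critical damping exponent is $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

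Well-posed and regular linear systems are the standard framework for equations controlled and observed at the boundary, see \cite{TW}, \cite{We}. L\"u \cite{Lu} and Lahbiri and Hadd \cite{LH} carried this framework over to multiplicative noise. Hadd and Lahbiri \cite{HL} then treated the delay system
\begin{align}\label{system}
\begin{cases}
dX(t)=A_mX(t)\,dt+MX(t)\,dW(t),\quad X(0)=\xi,& t>0,\\
GX(t)=\int_{-r}^0d\nu(\theta)U(t+\theta),\quad U|_{[-r,0]}=\varphi,& t>0,\\
Y(t)=\mathscr CX(t),& t>0.
\end{cases}
\end{align}
The state, input and output lie in Hilbert spaces $H$, $\mathscr U$ and $\mathscr Y$. The operator $M\in\calL(H)$ is bounded, $W$ is a real Brownian motion, and $\nu:[-r,0]\to\calL(\mathscr U)$ has bounded variation and no mass at $0$. The restriction $A$ of $A_m$ to $\ker G$ generates a strongly continuous semigroup $T$. We fix $K\ge1$ such that $\|T(t)\|\le Ke^{\alpha_0t}$ for some $\alpha_0$.

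The estimates in these works hold in mean square. They define the solution outside a null set that depends on the data, and do not say that a given path of the noise produces a well-posed linear system. This stronger property is needed to use deterministic arguments path by path, for instance to close a feedback loop. The absence of a natural feedback theory is stressed in \cite{HL}. Even without input and output, one has to know whether
\begin{align}\label{free}
dX(t)=AX(t)\,dt+MX(t)\,dW(t)
\end{align}
generates a stochastic flow of bounded operators.

We show that the answer is governed by the number
\begin{align}\label{index}
\w(A):=\limsup_{\varepsilon\to0}\ \varepsilon^2\,\big|\{\eta\in\R:\|R(\alpha+i\eta,A)\|>\varepsilon\}\big|\in[0,\infty],
\end{align}
where $|\cdot|$ is Lebesgue measure and $\alpha>\alpha_0$ is arbitrary. Let $A^\infty$ be the direct sum of countably many copies of $A$, acting on $\ell^2(H)$. We say that $A$ has \emph{infinite multiplicity} if it is unitarily equivalent to $A^\infty$. Our results are as follows.
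\begin{itemize}
\item If $\w(A)<\infty$ and $\w(A)\|M\|^2<c(K)$, then \eqref{free} generates a flow (Theorem \ref{flow}). The constant $c(K)>0$ depends only on $K$.
\item If in addition $\|T(t)\|\le e^{\alpha_0t}$, or if $\|R(\alpha+i\,\cdot,A)\|\in L^d(\R)$ for some $d<2$, then \eqref{system} is pathwise well-posed whenever its deterministic part without delay is regular (Theorem \ref{main}).
\item If $\w(A)\mu^2>10^9K^2$, then for some $M$ with $\|M\|\le\mu$ the equation with generator $A^\infty$ has no flow (Theorem \ref{necessity}).
\end{itemize}
For a generator of infinite multiplicity, the largest noise level at which a flow is guaranteed is thus comparable to $\w(A)^{-1/2}$. The criterion concerns all $M$ of a given norm; a particular $M$, such as the identity, may give a flow for every $A$. It may be compared with You's theorem \cite{You}, by which $T$ is norm continuous for $t>0$ exactly when $\|R(\alpha+i\eta,A)\|\to0$.

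Flows are known to fail for infinitely many noises \cite{Sk} and for a point delay in the noise term \cite{Mo}. Existence has been obtained for bounded $A$ \cite{GP} and from Hilbert--Schmidt or Schatten class smoothing \cite{Fl}, \cite{GP}. Other approaches use a change of unknown for smooth coefficients \cite{BRZ}, or rough paths when $M$ acts on a scale of spaces attached to $A$ \cite{GT}, \cite{GH}. We use neither compactness nor any relation between $M$ and $A$.

Theorem 2.3 of the arXiv version of \cite{GP} asserts that a flow exists for every generator and every bounded $M$. This is not correct as stated. On $\ell^2\oplus\ell^2$ take $A(x,z)=((2\pi inx_n)_{n\ge1},0)$ and $M(x,z)=(0,x)$. The solution starting at $(x,0)$ has second component $(x_n\int_0^1e^{2\pi ins}dW(s))_n$ at time $1$. These Gaussian multipliers are independent and identically distributed, hence unbounded.

Our proof estimates the Wiener chaos expansion scale by scale. The factorization in Lemma \ref{factor} is a discrete form of Haase's transference principle \cite{Ha}. Row and column estimates are the classical tool for Schur multipliers \cite{Pi}, and the use of a second order term to handle the roughness of $W$ comes from rough path theory.

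All Hilbert spaces are complex and separable, and the filtration is the augmented one of $W$. We write $R(\lambda,A)=(\lambda-A)^{-1}$, and $H_{-1}$, $T_{-1}$, $A_{-1}$ for the extrapolation space, semigroup and generator. Constants implied by $\lesssim$ may depend on the operators of the system, but not on data or scales.

Section \ref{sec2} contains the deterministic preparation. Section \ref{sec3} proves the positive results and Section \ref{sec4} the converse. The last section treats a Schr\"odinger system.

\section{Background on regular systems and wave packets}\label{sec2}

\subsection{The stochastic delay system}
As in \cite{HL}, the boundary operators in \eqref{system} define $B\in\calL(\mathscr U,H_{-1})$ and $C\in\calL(D(A),\mathscr Y)$. We work with any triple $(A,B,C)$ that is \emph{regular} with zero feedthrough \cite{We}. This means that $B$ and $C$ are admissible, the input-output map is bounded on $L^2(0,\tau)$, and the transfer function tends to $0$ at $+\infty$. The state equation is
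\begin{align}\label{mild}
X(t)=T(t)\xi+\int_0^tT_{-1}(t-s)Bv(s)\,ds+\int_0^tT(t-s)MX(s)\,dW(s),
\end{align}
where $v(t)=\int_{-r}^0d\nu(\theta)U(t+\theta)$. By Minkowski's inequality,
\begin{align}\label{delay}
\|v\|_{L^2(0,\tau)}\le|\nu|([-r,0])\,\|U\|_{L^2(-r,\tau)}.
\end{align}
For square integrable adapted data, \eqref{mild} has a unique adapted solution in $C([0,\tau];L^2(\Omega;H))$. The output $Y$ is the limit of $C\lambda R(\lambda,A)X$ in $L^2(\Omega\times(0,\tau);\mathscr Y)$ as $\lambda\to+\infty$. Both depend continuously on the data in these norms; see \cite[Section 2]{LH} and \cite[Section 3]{HL}.

\begin{definition}
(i) Equation \eqref{free} \emph{generates a flow} if, almost surely, there is a strongly continuous family $(\Phi(t,s))_{0\le s\le t}$ in $\calL(H)$ with $\Phi(s,s)=I$ and $\Phi(t,s')\Phi(s',s)=\Phi(t,s)$, such that for all $s$ and $x$ the process $\Phi(\cdot,s)x$ is the mild solution with $X(s)=x$.

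(ii) System \eqref{system} is \emph{pathwise well-posed} if for each $\tau>0$ and almost every $\omega$ there is a bounded linear operator
\[
\Sigma_\tau(\omega):H\times L^2(-r,0;\mathscr U)\times L^2(0,\tau;\mathscr U)\to C([0,\tau];H)\times L^2(0,\tau;\mathscr Y)
\]
such that $\Sigma_\tau(\xi,\varphi,U)$ is a version of $(X,Y)$ for all square integrable adapted data.
\end{definition}

\subsection{The resolvent index}
The function $1/\|R(\lambda,A)\|=\inf_{\|x\|=1}\|(\lambda-A)x\|$ is $1$-Lipschitz. Hence \eqref{index} does not depend on $\alpha$, and it is unchanged when a constant is subtracted from $A$. A change of the time unit replaces $(A,M)$ by $(\tau A,\sqrt\tau M)$ and preserves $\w(A)\|M\|^2$. We may therefore work on the interval $[0,1]$ and assume
\begin{align}\label{normal}
\|T(t)\|\le Ke^{-Kt},\qquad \varrho(\eta):=\|R(i\eta,A)\|\le1 .
\end{align}

Until the end of Section \ref{sec3} we suppose that $\w(A)<\infty$. For integers $p\ge0$ and $j$, put
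\begin{gather*}
h_p=2^{-p},\qquad e_{p,j}(t)=e^{ijt/h_p},\qquad c_{p,j}=\min\{1,\varrho(j/h_p)/h_p\}^3,\\
N_p=\sum_jc_{p,j},\qquad \kappa_p=(h_pN_p)^{1/2}.
\end{gather*}
The Lipschitz property gives $c_{p,j}\le8\min\{1,\varrho(\eta)/h_p\}^3$ when $|h_p\eta-j|\le1$. Integrating in $\eta$ and summing in $j$, we get
\begin{align}\label{kappa}
\kappa_p^2\le24\int_0^1(sh_p)^2\,|\{\varrho>sh_p\}|\,ds.
\end{align}
In particular $\limsup_p\kappa_p^2\le24\,\w(A)$ and $N_p\lesssim2^p$.

A \emph{row} is a sequence $P_j\in\calL(E,H)$, with $E$ a Hilbert space, such that $P(v_j)=\sum_jP_jv_j$ is bounded from $\ell^2(\Z;E)$ to $H$. Equivalently, $\sum_j\|P_j^*y\|^2\le\|P\|^2\|y\|^2$.

\begin{lemma}\label{factor}
For each $p$ there are $P_{p,j},Q_{p,j}\in\calL(H)$ such that $(P_{p,j})_j$ and $(Q_{p,j}^*)_j$ are rows with norms bounded in terms of $K$ only, and
\begin{align}\label{fac}
T(t)=\sum_jc_{p,j}^2\,e_{p,j}(t)P_{p,j}Q_{p,j},\qquad h_p\le t\le4h_p.
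\end{align}
\end{lemma}

\begin{proof}
Drop the index $p$. Fix $\chi\in C_c^\infty(0,1/4)$ with integral $1$, and put
\[
Q_j=\int\chi(s)e^{-ijs}T(hs)\,ds,\qquad P_j=\frac1{2\pi}\Big(\int_0^4e^{-ijs}T(hs)\,ds\Big)c_j^{-2}Q_j .
\]
Each integration by parts in $Q_j$ produces a factor $(ij-hA)^{-1}$, of norm $\varrho(j/h)/h$. Using either six of them or none, we see that $\|c_j^{-2}Q_j\|$ is at most a numerical multiple of $K$. Both row bounds now follow from Parseval's identity.

By the semigroup law, $c_j^2P_jQ_j$ is the $j$th Fourier coefficient on $[0,2\pi]$ of $(\one_{[0,4]}*\chi*\chi)(s)T(hs)$. This strongly continuous function equals $T(hs)$ on $[1,4]$, and its Fourier series converges absolutely.
\end{proof}

\subsection{Wave packets}
Let $\calD_p$ be the set of dyadic intervals of length $h_p$ in $[0,1)$. For $I,I'\in\calD_p$, write $I\prec I'$ if $I$ lies to the left of $I'$, the two are not adjacent, and their parents are adjacent. Then $I'=I+2h_p$ or $I'=I+3h_p$. The sets $\Delta_p=\bigcup_{I\prec I'}I\times I'$, $p\ge2$, partition $\{(s,t):0\le s<t<1\}$, and
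\begin{align}\label{gap}
h_p<t-s<4h_p\qquad\text{on }\Delta_p .
\end{align}

\begin{definition}
A \emph{packet of scale $p$} is an expression
\[
f(t)=\sum_{I\in\calD_p}\one_I(t)\sum_jc_{p,j}e_{p,j}(t)P_jv_{I,j},
\]
where $P$ is any row. Its \emph{size} is $|f|=\|P\|(\sum_{I,j}\|v_{I,j}\|^2)^{1/2}<\infty$. The row and the coefficients are part of the packet.
\end{definition}

We have $\|f\|_\infty\le|f|$ and $\|f\|_{L^2}^2\le2\pi h_p|f|^2$. Moreover, $Mf$ is a packet of size at most $\|M\||f|$.

We use two kinds of deterministic trajectories, each in a forward version $a$ and a backward version $b$. The \emph{point trajectories} are
\[
a(t)=\one_{t>s_0}T(t-s_0)x,\qquad b(s)=\one_{s<t_0}T(t_0-s)^*y,
\]
with $s_0,t_0\in[0,1]$ and $\|x\|,\|y\|\le1$. For fixed admissible $B$ and $C$, the \emph{driven trajectories} are
\[
a(t)=\int_{-\infty}^tT_{-1}(t-s)Bu(s)\,ds,\qquad b(s)=\int_s^\infty (T^*)_{-1}(t-s)C^*z(t)\,dt,
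\]
with $u$ and $z$ of norm at most $1$ in $L^2(\R)$. Passing to adjoints and reversing time exchanges the two versions, and $\|R(-i\eta,A^*)\|=\varrho(\eta)$. We therefore give proofs for the forward version only.

Put $\D_\eta=R(i\eta,A_{-1})B$, so that $\hat a(\eta)=\D_\eta\hat u(\eta)$. By admissibility and \eqref{normal}, the input map is bounded from $L^2(0,\infty;\mathscr U)$ to $H$, and $\|R(\lambda,A_{-1})B\|\lesssim(\operatorname{Re}\lambda)^{-1/2}$; see \cite[Chapter 4]{TW}. The resolvent identity with $\lambda=i\eta+1/\varrho(\eta)$ and Plancherel's theorem give
\begin{align}\label{adm}
\|\D_\eta\|\lesssim\varrho(\eta)^{1/2},\qquad\int_\R\big(\|\D_\eta^*y\|^2+\|R(i\eta,A)^*y\|^2\big)d\eta\lesssim\|y\|^2 .
\end{align}

\begin{lemma}\label{decomp}
Every trajectory is a sum $\sum_{p\ge0}f_p$ in $L^2(0,1;H)$, where $f_p$ is a packet of scale $p$. For point trajectories $\sup_p|f_p|\lesssim1$. For driven trajectories $\sum_p|f_p|^2\lesssim1$.
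\end{lemma}

\begin{proof}
For a point trajectory take $f_0=f_1=0$ and $f_p(t)=\one_{\Delta_p}(s_0,t)T(t-s_0)x$. By \eqref{fac}, this is a packet of bounded size supported on at most two intervals of $\calD_p$.

For a driven trajectory let $F_p=\{h_p/2<\varrho\le h_p\}$ and $\hat u_p=\one_{F_p}\hat u$. Let $f_p$ be the trajectory driven by $u_p$, and write $h=h_p$. By \eqref{adm}, the function $\phi=(u_p,h^{-1/2}f_p)$ satisfies $\|\phi\|_{L^2(\R)}\lesssim\|u_p\|$. Averaging the variation of constants formula over starting times in $[t-h,t]$ gives $f_p(t)=V(\phi(t-\cdot))$, where
\[
V(\psi_1,\psi_2)=\int_0^h\Big((1-s/h)T_{-1}(s)B\psi_1(s)+h^{-1/2}T(s)\psi_2(s)\Big)ds
\]
has norm $\lesssim1$ on $L^2(0,h;\mathscr U\oplus H)$.

Fix a real $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For $|t-nh|<\pi h$, expand
\[
\chi(t/h-n)\phi(t)=h^{-1/2}\sum_je_{p,j}(t)\phi_{n,j}.
\]
On $[nh,(n+1)h)$ we obtain $f_p=\sum_je_{p,j}P_j\phi_{n,j}$, where $P_j\psi=V(h^{-1/2}\bar e_{p,j}\psi)$ defines a row of norm $\lesssim1$. Parseval's identity in $n$ and the Cauchy--Schwarz inequality yield
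\[
\sum_n\|\phi_{n,j}\|^2\lesssim\int_{F_p}\|\hat\phi(\eta)\|^2\,|\hat\chi(h\eta-j)|\,d\eta .
\]
For $\eta\in F_p$, the Lipschitz property gives $c_{p,j}^{-2}\le(2+|h\eta-j|)^6$. Since $\hat\chi$ decreases rapidly, $\sum_{n,j}c_{p,j}^{-2}\|\phi_{n,j}\|^2\lesssim\|u_p\|^2$. Thus $|f_p|\lesssim\|u_p\|$.
\end{proof}

With these decompositions fixed, we call $a^{[q]}=\sum_{p>100q}f_p$ the \emph{$q$th tail} of $a$.

\section{Pathwise well-posedness of stochastic systems with boundary input delay}\label{sec3}

We use two facts on Gaussian variables, see \cite{Ja} and \cite[Chapter 3]{LT}. First, all $L^d(\Omega)$ norms, $2\le d<\infty$, are equivalent on Hilbert-valued Gaussian polynomials of bounded degree. Second, the norm of a centred Gaussian vector of weak variance $\sigma^2$ deviates from its mean by $O_d(\sigma)$ in $L^d(\Omega)$.

The letter $\Xi$ denotes a random variable $\ge1$ with finite moments of all orders. It does not depend on scales, packets or data, and may change from line to line. It arises from the following \emph{union bound}. Suppose that for each $n$ we have variables $Z_\iota\ge0$, bounded in every $L^d(\Omega)$ uniformly in $n$ and $\iota$. Suppose also that we have weights $w_\iota\in[0,1]$ with $\sum_\iota w_\iota^2\lesssim2^{Nn}$, for a fixed $N$. Then for every $\delta>0$,
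\begin{align}\label{union}
w_\iota Z_\iota\le\Xi\,2^{\delta n}\qquad\text{for all }n,\iota .
\end{align}
Indeed, $\E\sum_{n,\iota}(2^{-\delta n}w_\iota Z_\iota)^d<\infty$ for large $d$.

For packets $f$ and $g$, we define $\ip fg_W=\int_0^1\ip{f}{g}\,dW$ by expanding and integrating the scalar exponentials term by term. Since $N_p<\infty$, these series converge absolutely outside one null set, for all packets at once. In particular the packets may depend on $\omega$ in any way.

\begin{lemma}\label{one}
Almost surely, for all packets $f,g$ of scales $p\ge q$,
\[
|\ip fg_W|\le\big(3\cdot2^{-q/2}+2\kappa_q2^{-(p-q)/4}+\Xi2^{-p/8}\big)|f||g| .
\]
\end{lemma}

\begin{proof}
Write $g=\sum_{I,m}\one_Ic_{q,m}e_{q,m}y_{I,m}$, so that $\sum\|y_{I,m}\|^2\le|g|^2$. For $I\in\calD_q$ and $j\in\Z$, define the scalar matrix
\[
\Gamma_{I,j}[J,m]=c_{q,m}\int_Je_{p,j}\bar e_{q,m}\,dW,\qquad J\in\calD_p,\ J\subset I,\ m\in\Z .
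\]
If $f$ has row $P$ and coefficients $v$, then
\begin{align}\label{schur}
|\ip fg_W|=\Big|\sum_{I,j}c_{p,j}\sum_{J,m}\Gamma_{I,j}[J,m]\ip{v_{J,j}}{P_j^*y_{I,m}}\Big|\le\sup_{I,j}c_{p,j}\|\Gamma_{I,j}\|\,|f||g|,
\end{align}
by the Cauchy--Schwarz inequality and $\sum_j\|P_j^*y\|^2\le\|P\|^2\|y\|^2$.

Fix $\Gamma=\Gamma_{I,j}$. Bessel's inequality gives $\|\E\Gamma^*\Gamma\|\le2\pi h_q$. The $2^{p-q}$ rows of $\Gamma$ are independent Gaussian vectors with mean square norm at most $h_pN_q$. Hence
\[
\E\|\Gamma^*\Gamma-\E\Gamma^*\Gamma\|_{HS}^2\le3\cdot2^{p-q}(h_pN_q)^2=3\kappa_q^42^{-(p-q)},
\]
and $\E\|\Gamma\|\le3\cdot2^{-q/2}+2\kappa_q2^{-(p-q)/4}$. The weak variance of $\Gamma$ for the operator norm is at most
\[
\max_J\sup_{\|\beta\|_{\ell^2}=1}\int_J\Big|\sum_m\beta_mc_{q,m}\bar e_{q,m}\Big|^2dt\le\min\{2\pi h_q,h_pN_q\}\lesssim h_p^{1/2}.
\]
It remains to apply \eqref{union} to $h_p^{-1/4}\big|\|\Gamma\|-\E\|\Gamma\|\big|$, with $n=p$, weights $c_{p,j}$ and $\delta=1/8$.
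\end{proof}

Next we define the part of the stochastic convolution carried by $\Delta_\ell$,
\[
(S_\ell f)(t)=\int\one_{\Delta_\ell}(s,t)T(t-s)f(s)\,dW(s).
\]
In view of \eqref{fac}, we take this to mean the packet of scale $\ell$ with row $(P_{\ell,j})_j$ and coefficients
\[
v_{I',j}=c_{\ell,j}Q_{\ell,j}\sum_{I\prec I'}\int_I\bar e_{\ell,j}f\,dW.
\]
Pairing $v$ with an element of $\ell^2$ amounts to pairing $f$ with a packet whose row is $(Q_{\ell,j}^*)_j$. Thus, with $c_0$ depending only on $K$,
\begin{align}\label{dual}
|S_\ell f|\le c_0\sup\{|\ip fg_W|:g\text{ of scale }\ell,\ |g|\le1\}.
\end{align}

The term $2^{-q/2}$ in Lemma \ref{one} is not summable in $p$. The next two lemmas supply the missing decay.

\begin{lemma}\label{two}
Almost surely, for all packets $f,g$ of scales $p,q$ and all $\ell>100\min\{p,q\}$,
\[
|\ip{S_\ell f}g_W|\le\Xi\,2^{-\ell/100}|f||g| .
\]
\end{lemma}

\begin{proof}
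We assume $100p<\ell$; the other case follows by taking adjoints and reversing time. Call $\phi=c_{p,n}^{1/2}\one_Ie_{p,n}$, with $I\in\calD_p$, an \emph{atom}. Then $f=\sum_\phi\phi\,y_\phi$ with
\[
\sum_\phi\|y_\phi\|\le(2^pN_p)^{1/2}|f|\lesssim2^p|f|.
\]
At the cost of a factor $2^p$, we may thus take $f=\phi y$. The factors $c_{p,n}^{1/2}$ will serve as weights in \eqref{union}.

\emph{Case $q\le\ell/10$.} At the cost of $2^q$, take also $g=\psi z$ with $\psi$ an atom. Then
\[
\ip{S_\ell f}g_W=\sum_j\gamma_j\ip{Q_{\ell,j}y}{P_{\ell,j}^*z},\qquad\gamma_j=c_{\ell,j}^2\iint_{\Delta_\ell}e_{\ell,j}(t-s)\phi(s)\bar\psi(t)\,dW(s)\,dW(t).
\]
Since $|\Delta_\ell|\le3h_\ell$, the union bound gives $|\gamma_j|\le\Xi2^{-\ell/4}$ for all indices. The total bound is $\Xi2^{p+q-\ell/4}\le\Xi2^{-\ell/8}$.

\emph{Case $\ell/10<q\le2\ell$.} The vectors $y_j=P_{\ell,j}Q_{\ell,j}y$ satisfy $\sum_j\|y_j\|^2\lesssim\|y\|^2$. Arguing as in \eqref{schur}, now with the row of $g$, we get
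\[
|\ip{S_\ell f}g_W|\lesssim\sup_mc_{q,m}\|\Gamma_m\|\,\|y\||g|,
\]
where, for $J\in\calD_q$ and $j\in\Z$,
\[
\Gamma_m[J,j]=c_{\ell,j}^2\iint_{\Delta_\ell}\one_J(t)\bar e_{q,m}(t)e_{\ell,j}(t-s)\phi(s)\,dW(s)\,dW(t).
\]
Put $\Gamma=c_{p,n}^{-1/2}\Gamma_m$. Bessel's inequality in $s$ gives $\|\E\Gamma^*\Gamma\|\le2\pi h_\ell$. Each of the $h_q^{-1}$ rows of $\Gamma$ has mean square norm $\lesssim N_\ell h_\ell h_q\lesssim h_q$. Row $J$ depends only on the increments of $W$ within distance $4h_\ell$ of $J$, so it is independent of all but $O(1+h_\ell/h_q)$ rows. Therefore
\[
\E\|\Gamma^*\Gamma-\E\Gamma^*\Gamma\|_{HS}^2\lesssim(1+h_\ell/h_q)\,h_q^{-1}h_q^2=h_q+h_\ell .
\]
It follows that $\|\Gamma\|$ is $O(2^{-\ell/40})$ in every $L^d(\Omega)$. The union bound with $\delta=1/200$ gives the total bound $\Xi2^{p-\ell/40+\ell/200}\le\Xi2^{-\ell/100}$.

\emph{Case $q>2\ell$.} By \eqref{dual} and Lemma \ref{one}, $|S_\ell f|\le\Xi|f|$. Lemma \ref{one} for the scales $q$ and $\ell$ then gives the bound $\Xi2^{-\ell/4}$.
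\end{proof}

For a deterministic $\phi\in L^2(0,1;H)$, put
\[
[\phi]_q^2=\sum_{I\in\calD_q}\sum_mc_{q,m}^2\Big\|\int_I\bar e_{q,m}\phi\,dW\Big\|^2 .
\]
These Wiener integrals define $S_q\phi$, as well as $\ip\phi g_W$ for every packet $g$ of scale $q$. We have $|\ip\phi g_W|\le[\phi]_q|g|$, and \eqref{dual} remains valid for $\phi$.

\begin{lemma}\label{tail}
For every trajectory $a$ and every $q$, almost surely $[a^{[q]}]_q\le\Xi2^{-q/2}$.
\end{lemma}

\begin{proof}
For $J\in\calD_p$ and $p>100q$, the union bound gives
\[
c_{q,m}^{1/2}c_{p,j}\Big|\int_Je_{p,j}\bar e_{q,m}\,dW\Big|\le\Xi2^{-p/4}.
\]
For a point trajectory, $f_p$ lives on at most two intervals. Hence $[f_p]_q\le\Xi N_q^{1/2}2^{-p/4}$, and we sum over $p>100q$.

Now let $a$ be driven by $u$. For $\iota=(I,m)$, put
\[
\gamma_\iota(\eta)=c_{q,m}\int_Ie^{-i\eta s}e_{q,m}(s)\,dW(s).
\]
Each $\hat f_p=\one_{F_p}\D_\eta\hat u$ is integrable, because $|F_p|<\infty$. By the stochastic Fubini theorem, duality and Fatou's lemma, it suffices to prove that almost surely, for all $(y_\iota)\in\ell^2(H)$,
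\begin{align}\label{freq}
\sum_{p>100q}\int_{F_p}\Big\|\sum_\iota\gamma_\iota(\eta)\D_\eta^*y_\iota\Big\|^2d\eta\le\Xi\,2^{-q}\sum_\iota\|y_\iota\|^2 .
\end{align}

For each $p>100q$, cut $\R$ into intervals $L$ of length $2^{p/4}$ and keep those meeting $F_p$. On these, $2^p/3\le1/\varrho\le3\cdot2^p$. So there are $O(4^p)$ of them, and as $p$ varies each point is covered at most four times.

Let $\Pi_L=|L|^{-1}\int_L\gamma(\eta)\gamma(\eta)^*d\eta$, an operator on $\ell^2$. We have $\|\E\Pi_L\|\le2\pi h_q$ and $\E\operatorname{tr}\Pi_L\le N_q$. An entry of $\Pi_L-\E\Pi_L$ is a double Wiener integral with kernel bounded by
\[
c_{q,m}c_{q,m'}\one_I(s)\one_{I'}(t)\min\{1,2/(|L||t-s|)\}.
\]
Thus $\E\|\Pi_L-\E\Pi_L\|_{HS}^2\lesssim N_q^2/|L|\lesssim2^{2q-p/4}$. Since $p>100q$, the union bound with $\delta=1/16$ gives
\[
\|\Pi_L\|\le\Xi2^{-q},\qquad2^{-p/2}\operatorname{tr}\Pi_L\le\Xi2^{-q}.
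\]

For $\eta\in L\cap F_p$ and $\zeta\in L$, the resolvent identity and \eqref{adm} give
\[
\|(\D_\eta^*-\D_\zeta^*)y\|\lesssim2^{-p/4}\|R(i\zeta,A)^*y\|.
\]
Consequently the integral in \eqref{freq} over $L\cap F_p$ is at most
\[
\Xi\,2^{-q}|L|\sum_\iota\big(\|\D_\zeta^*y_\iota\|^2+\|R(i\zeta,A)^*y_\iota\|^2\big).
\]
Average over $\zeta\in L$, sum over $L$ and $p$, and use \eqref{adm}. This proves \eqref{freq}.
\end{proof}

\begin{remark}\label{stop}
Stopping $W$ at time $t$ replaces each iterated It\^o integral by its conditional expectation given $\mathscr F_t$. Lemmas \ref{one} and \ref{two} rest on norm bounds for countably many matrices of such integrals, and Lemma \ref{tail} is itself a bound of this kind. By Jensen's inequality, all three lemmas hold for $W(\cdot\wedge t)$ with $\sup_t\E(\Xi\,|\,\mathscr F_t)$ in place of $\Xi$. This variable has finite moments by Doob's inequality, and we denote it again by $\Xi$.
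\end{remark}

For a forward trajectory $a$, a backward trajectory $b$ and $k\ge1$, let $J_k(a,b)$ be the iterated It\^o integral, over $0<s_1<\dots<s_k<1$, of
\[
\ip{MT(s_k-s_{k-1})M\cdots T(s_2-s_1)Ma(s_1)}{b(s_k)} .
\]

\begin{proposition}\label{sum}
There is $c(K)>0$ with the following property. If $\w(A)\|M\|^2<c(K)$, then there is an almost surely finite random variable $\Theta$, not depending on the data of the trajectories, such that
\[
\sum_{k\ge1}|J_k(a,b)|\le\Theta\qquad\text{almost surely}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $a$ and $b$ are point trajectories;
\item[(b)] $a$ and $b$ are driven trajectories;
\item[(c)] $\varrho\in L^d(\R)$ for some $d<2$, and $a,b$ are of either kind.
\end{itemize}
In case {\rm(b)} the same $\Theta$ works for $\one_{[0,t]}b$ in place of $b$, for every $t$.
\end{proposition}

\begin{proof}
\emph{Step 1: expansion.} Write $a=\sum f_p$ and $b=\sum g_q$ as in Lemma \ref{decomp}. For $k\ge2$, split the simplex according to the conditions $(s_n,s_{n+1})\in\Delta_{\ell_n}$, $1\le n<k$. Then split $a$ into its tail $a^{[\ell_1]}$ and the packets $f_{\ell_0}$ with $\ell_0\le100\ell_1$. Split $b$ in the same way relative to $\ell_{k-1}$. This expresses $J_k(a,b)$ as a series, convergent in $L^2(\Omega)$, of terms
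\[
Z=\ip{MS_{\ell_{k-1}}M\cdots S_{\ell_1}Mf}g_W ,
\]
where each of $f,g$ is a packet or a tail. To check this formula, expand with \eqref{fac}. In each summand the variables $s_n$ range over disjoint ordered intervals, so the iterated integral is a product of Wiener integrals.

For $k=1$ the terms are $\ip{Ma^{[q]}}{g_q}_W$, $\ip{Mf_p}{b^{[p]}}_W$, and $\ip{Mf_p}{g_q}_W$ with $p\le100q$ and $q\le100p$. This grouping is allowed because $\|\ip{Mf_p}{g_q}\|_{L^2}\lesssim2^{-\max\{p,q\}/2}$.

We give a tail the formal scale $0$, and set $\sigma_p=|f_p|+\one_{p=0}$ and $\sigma'_q=|g_q|+\one_{q=0}$. Each term now has a sequence of scales $(\ell_0,\dots,\ell_k)$, and each sequence belongs to at most four terms.

\emph{Step 2: bound for one term.} Call the step from $\ell_{n-1}$ to $\ell_n$ \emph{long} if the larger scale exceeds $100$ times the smaller, and \emph{short} otherwise. Let $q$ be the smaller scale. By Lemma \ref{one}, Lemma \ref{tail} and \eqref{dual}, the step multiplies sizes by at most
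\[
\varepsilon_q=c_1\|M\|(\kappa_q+\Xi2^{-q/8}),
\]
where $c_1$ depends only on $K$. A short step multiplies them by at most $\varepsilon_q2^{-|\ell_n-\ell_{n-1}|/400}$.

Define $\varepsilon\in(0,1)$ and $c(K)$ by
\[
\varepsilon^{1/2}\sum_{n\in\Z}2^{-|n|/1600}=\tfrac12,\qquad c(K)=\varepsilon^2/(24c_1^2).
\]
By \eqref{kappa} and our assumption, $\limsup_q\varepsilon_q<\varepsilon$.

Let $k\ge2$. Call $n$ \emph{marked} if $\ell_n$ is the larger scale of an adjacent long step. By Step 1, marked indices satisfy $0<n<k$. The two steps adjacent to a marked $n$ together multiply sizes by at most $\Xi2^{-\ell_n/100}$. This follows from Lemma \ref{two} and \eqref{dual}, or from Lemmas \ref{tail} and \ref{one} if one of the steps involves a tail.

Choose a random $q_*$ such that $\varepsilon_q\le\varepsilon$ and $\Xi\le2^{q/200}$ for $q>q_*$. By \eqref{gap}, a nonzero term satisfies $\sum_{0<n<k}h_{\ell_n}<1$. It therefore has at most $2^{q_*}+2$ indices with $\ell_n\le q_*$, whatever $k$ is. The steps adjacent to these indices cost only a finite random factor $\Theta_0$, common to all terms. With $\Theta_0'=\Theta_0\sigma_{\ell_0}\sigma'_{\ell_k}$, we obtain three bounds:
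\begin{gather*}
|Z|\le\Theta_0'\,\varepsilon^k\prod_{\text{short steps}}2^{-|\ell_n-\ell_{n-1}|/400},\\
|Z|\le\Theta_0'\prod_{n\text{ marked, even}}2^{-\ell_n/200},\qquad|Z|\le\Theta_0'\prod_{n\text{ marked, odd}}2^{-\ell_n/200}.
\end{gather*}
In the last two we used that the pairs of steps around indices of equal parity are disjoint.

Take the geometric mean with exponents $\frac12,\frac14,\frac14$. A marked index $n$ accounts for at most two long steps, each of length at most $\ell_n$. Hence
\begin{align}\label{term}
|Z|\le\Theta_0\,\sigma_{\ell_0}\sigma'_{\ell_k}\prod_{n=1}^k\varepsilon^{1/2}2^{-|\ell_n-\ell_{n-1}|/1600}.
\end{align}
For $k=1$ this bound follows directly from Lemmas \ref{one} and \ref{tail}.

\emph{Step 3: summation.} If one of the scales $\ell_0,\dots,\ell_k$ is held fixed, the product in \eqref{term} has sum at most $2^{-k}$ over the others.

In case (a), $\sigma$ and $\sigma'$ are bounded. Terms with a tail have $\ell_0=0$ or $\ell_k=0$, so they contribute $\lesssim\Theta_02^{-k}$. In any other nonzero term, the $k+1$ gaps between $s_0,s_1,\dots,s_k,t_0$ obey \eqref{gap} and add up to $t_0-s_0$. Thus
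\[
\frac{t_0-s_0}{4(k+1)}<\max_nh_{\ell_n}<t_0-s_0 .
\]
There are $O(k^2)$ choices for the position and value of the smallest $\ell_n$. Hence $|J_k|\lesssim\Theta_0k^22^{-k}$, uniformly in $s_0$ and $t_0$.

In case (b), Young's inequality gives $|J_k|\lesssim\Theta_02^{-k}\|\sigma\|_{\ell^2}\|\sigma'\|_{\ell^2}$. Replacing $b$ by $\one_{[0,t]}b$ amounts to stopping $W$ at $t$, which is covered by Remark \ref{stop}.

In case (c), Chebyshev's inequality and \eqref{kappa} show that $\varepsilon_q$ decays geometrically. Keeping $\varepsilon_q$ for the first step improves \eqref{term} by a factor $2^{-\delta\min\{\ell_0,\ell_1\}}$ with $\delta>0$, after enlarging $\Theta_0$. Boundedness of $\sigma$ and $\sigma'$ then gives $|J_k|\lesssim\Theta_02^{-k}$.
\end{proof}

We can now prove the two main results of this section.

\begin{theorem}\label{flow}
If $\w(A)<\infty$ and $\w(A)\|M\|^2<c(K)$, then \eqref{free} generates a flow. In particular, if $\w(A)=0$, it does so for every $M\in\calL(H)$.
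\end{theorem}

\begin{proof}
Let $X_s^x$ be the mild solution with $X(s)=x$, extended by $x$ for $t\le s$. For $\|x\|,\|y\|\le1$ and $s<t\le1$, Picard iteration gives
\[
\ip{X_s^x(t)}y=\ip{T(t-s)x}y+\sum_{k\ge1}J_k(a,b),
\]
where $a$ and $b$ are the point trajectories of $(s,x)$ and $(t,y)$. Letting $y$ run through a countable dense set, Proposition \ref{sum}(a) yields
\begin{align}\label{bound}
\|X_s^x(t)\|\le(K+\Theta)\|x\|\qquad\text{almost surely, for each }s,t,x .
\end{align}

The maximal inequality for stochastic convolutions \cite[Chapter 7]{DZ} shows that $X_s^x$ has continuous paths. For $x\in D(A)$ and $d>2$ it also gives
\[
\E\sup_{t\le1}\|X_s^x(t)-X_{s'}^x(t)\|^d\lesssim|s-s'|^{d/2}\|x\|_{D(A)}^d.
\]
By Kolmogorov's criterion, $X_s^x(t)$ has a version that is jointly continuous in $(s,t)$.

Take $x$ in a countable subspace of $D(A)$ over $\mathbb Q+i\mathbb Q$ that is dense in $H$. Outside one null set, $x\mapsto X_s^x(t)$ is then linear and satisfies \eqref{bound} for all $s\le t$. It extends to a bounded, strongly continuous family $\Phi(t,s)$. Approximation by simple random variables shows that $\Phi(\cdot,s)x$ is the mild solution for every square integrable $\mathscr F_s$-measurable $x$. Uniqueness gives the composition law at rational times, and continuity gives it at all times.
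\end{proof}

\begin{theorem}\label{main}
Let $\w(A)<\infty$ and $\w(A)\|M\|^2<c(K)$. Assume that $K=1$, or that $\|R(\alpha+i\,\cdot,A)\|\in L^d(\R)$ for some $d<2$. Then \eqref{system} is pathwise well-posed for every regular triple $(A,B,C)$ and every $\nu$.
\end{theorem}

\begin{proof}
Let $\xi$ and $v$ be deterministic, of norm at most $1$. Let $a$ and $Y_0$ be the state and output of the system without noise. Then $a$ is the sum of a point trajectory and a driven one. For $y\in H$ and $z\in L^2(0,1;\mathscr Y)$ of norm at most $1$,
\begin{align*}
\ip{X(t)}y&=\ip{a(t)}y+\sum_kJ_k(a,b_{t,y}),\\
\ip Yz_{L^2}&=\ip{Y_0}z_{L^2}+\sum_kJ_k(a,b_z),
\end{align*}
where $b_{t,y}$ and $b_z$ are the backward point and driven trajectories. For the second identity, replace $C$ by $C\lambda R(\lambda,A)$, apply the stochastic Fubini theorem and let $\lambda\to\infty$. Under the $L^d$ assumption, Proposition \ref{sum}(c) bounds both series.

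Suppose instead that $K=1$. Let $\mathscr U_0$ be the Hilbert space obtained from $D(A^*)$ with the nonnegative form $-2\operatorname{Re}\ip{A^*y}y$, and let $C_0:D(A^*)\to\mathscr U_0$ be the natural map. By \eqref{normal},
\[
\int_0^\infty\|C_0T(s)^*y\|^2ds=\|y\|^2.
\]
Thus $B_0=C_0^*$ is admissible, and the input $u(s)=\one_{s<0}C_0T(-s)^*\xi$, of norm $\|\xi\|$, produces the state $\xi$ at time $0$. So on $[0,1]$ the function $T(\cdot)\xi$ is a driven trajectory for $B_0$. The same construction with $A$ in place of $A^*$ shows that $b_{t,y}$ is $\one_{[0,t]}$ times a driven trajectory. Proposition \ref{sum}(b), applied to four pairs of control and observation operators, again bounds both series.

Together with \eqref{delay}, we obtain a finite random $\Theta$ such that, for all deterministic data, almost surely
\[
\sup_{t\le1}\|X(t)\|+\|Y\|_{L^2(0,1)}\le\Theta\big(\|\xi\|+\|\varphi\|_{L^2}+\|U\|_{L^2}\big).
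\]
Here we took the continuous version of $X$ and countably many $t,y,z$. Extension from a countable dense set of data defines $\Sigma_1(\omega)$.

Finally, let $U=\one_Eu$, with $E\in\mathscr F_s$ and $u$ deterministic and supported in $[s,1]$. By uniqueness, the response to $U$ is $\one_E$ times the response to $u$. Such inputs span a dense subspace of the square integrable adapted inputs. Passing to the limit in probability shows that $\Sigma_1$ gives the solution for all adapted data.
\end{proof}

\begin{remark}
The operator $\Sigma_\tau(\omega)$ is causal, since causality can be tested on countably many inputs. Suppose that $\nu$ is carried by $[-r,-r_0]$ with $r_0>0$. Consider a measurable feedback law $U(t)=k(t,\omega,Y(t))$ with $\|k(t,\omega,y)\|\le k_0(\omega)(1+\|y\|)$. Solving on successive intervals of length $r_0$ gives a unique closed-loop trajectory for almost every $\omega$ and all initial data. The law need not be adapted.
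\end{remark}

\begin{example}
If $\|R(\alpha+i\eta,A)\|=O(|\eta|^{-\beta})$ with $\beta>1/2$, then $\w(A)=0$ and the $L^d$ condition holds. This includes all analytic semigroups. Hence every regular system with an analytic semigroup, such as the Neumann heat system of \cite{HL}, is pathwise well-posed for every bounded $M$.
\end{example}

\section{Necessity of the resolvent condition}\label{sec4}

In this section $\w(A)$ may be infinite. We build a chain of matrices, each matched to the noise on one short time interval. A direct sum over a dense set of chains then gives a single deterministic operator $M$.

\begin{theorem}\label{necessity}
Let $\mu>0$ and $\w(A)\mu^2>10^9K^2$. There are $M\in\calL(\ell^2(H))$ with $\|M\|\le\mu$ and a countable set $\mathscr S$ of unit vectors such that the solutions of $dX=A^\infty X\,dt+MX\,dW$, $X^x(0)=x$, satisfy
\[
\sup_{x\in\mathscr S}\ \sup_{t\le\tau}\|X^x(t)\|=\infty\qquad\text{almost surely, for every }\tau>0.
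\]
\end{theorem}

\begin{proof}
Assume \eqref{normal}. Choose $w<\w(A)$ with $w\mu^2>10^9K^2$, and a sequence of numbers $\varepsilon\to0$ with $|\{\varrho>\varepsilon\}|\ge w\varepsilon^{-2}$. In Steps 1--3, $\varepsilon$ and an integer $k\ge1$ are fixed.

\emph{Step 1: approximate eigenvectors.} Put $h=\varepsilon/(40K)$. By averaging over the cosets of $(2\pi/h)\Z$, we find distinct $\eta_1,\dots,\eta_n$ in one coset with $\varrho(\eta_j)>\varepsilon$ and $n\ge hw\varepsilon^{-2}/(2\pi)$. In particular,
\begin{align}\label{big}
\mu\sqrt{nh}\ge160 .
\end{align}
Choose unit vectors $x_j\in D(A)$ with $\|(i\eta_j-A)x_j\|\le1/\varepsilon$. Define the $n\times n$ matrices $D(t)=\operatorname{diag}\ip{T(t)x_j}{x_j}$ and $V(t)=\operatorname{diag}e^{i\eta_jt}$. Then
\begin{align}\label{err1}
\|D(t)-V(t)\|\le Kt/\varepsilon\le1/20,\qquad0\le t\le2h .
\end{align}
Let $u(t)=n^{-1/2}(e^{i\eta_jt})_j$. For $n\times n$ matrices $M_1,\dots,M_k$, let $F(M_1,\dots,M_k)$ be the iterated It\^o integral, over $0<s_1<\dots<s_k<kh$, of
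\[
\ip{D(kh-s_k)M_kD(s_k-s_{k-1})\cdots M_1D(s_1)u(0)}{u(kh)} .
\]
This is a random multilinear form. Put $Z=\sup\{|F(M_1,\dots,M_k)|:\|M_l\|\le\mu\}$.

\emph{Step 2: matrices matched to the noise.} Let $I_l=[(l-1)h,lh]$ and
\[
G_l=(n/h)^{1/2}\int_{I_l}u(s)u(s)^*\,dW(s).
\]
Since $\int_{I_l}uu^*ds=(h/n)I$, we have $\E G_l^2=I$. Wick's formula gives
\[
\E\operatorname{tr}G_l^4=2n+(n/h)^2\iint_{I_l^2}|\ip{u(s)}{u(t)}|^4\,ds\,dt\le3n.
\]
Let $\widetilde G_l$ be obtained from the Hermitian matrix $G_l$ by truncating its eigenvalues at $\pm40$. These matrices are independent and centred, and $\E\|G_l-\widetilde G_l\|_{HS}^2\le3n/1600$. Write the first chaos component of $\widetilde G_l$ as $(n/h)^{1/2}\int_{I_l}N(s)\,dW(s)$. Projection onto the first chaos gives
\begin{align}\label{err2}
\frac1h\int_{I_l}\|N(s)-u(s)u(s)^*\|\,ds\le\frac{\sqrt3}{40}\le\frac1{20}.
\end{align}

Take one entry from each $\widetilde G_l$. The $k$th chaos component of their product is the product of their first chaos components. It\^o's isometry therefore gives
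\[
\E F(\widetilde G_1,\dots,\widetilde G_k)=(nh)^{k/2}\ip{y_{k+1}(kh)}{u(kh)},
\]
where $y_1(t)=D(t)u(0)$ on $I_1$ and
\[
y_{l+1}(t)=\frac1h\int_{I_l}D(t-s)N(s)y_l(s)\,ds,\qquad t\in I_{l+1}.
\]

\emph{Step 3: a lower bound.} We claim that there are scalars $z_l$ with $|z_l|\ge2^{1-l}$ and $\sup_{I_l}\|y_l-z_lu\|\le|z_l|/2$. For $l=1$ take $z_1=1$. Given $z_l$, put $z_{l+1}=h^{-1}\int_{I_l}\ip{y_l}u\,ds$, so that $|z_{l+1}|\ge|z_l|/2$. Since $V(t-s)u(s)=u(t)$, the estimates \eqref{err1} and \eqref{err2} give
\[
\|y_{l+1}(t)-z_{l+1}u(t)\|\le\tfrac3{20}\cdot\tfrac32|z_l|\le\tfrac12|z_{l+1}| .
\]
This proves the claim, and so $|\ip{y_{k+1}(kh)}{u(kh)}|\ge2^{-k-1}$.

Taking $M_l=(\mu/40)\widetilde G_l$ and using \eqref{big}, we get $\E Z\ge2^{k-1}$. The variable $Z$ is the norm of a homogeneous chaos of order $k$. Hypercontractivity, which extends to normed spaces because the Ornstein--Uhlenbeck semigroup is positive, gives $\|Z\|_{L^4}\le3^{k/2}\|Z\|_{L^2}$. By the Paley--Zygmund inequality,
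\begin{align}\label{PZ}
\mathbb P(Z\ge2^{k-2})\ge\tfrac9{16}\,9^{-k}.
\end{align}
This bound does not depend on $\varepsilon$.

\emph{Step 4: the operator $M$.} For each $k$ and $\varepsilon$, take a countable dense set of tuples $(M_1,\dots,M_k)$ with $\|M_l\|\le\mu$. To each tuple assign its own $(k+1)n$ coordinates of $\ell^2(H)$, labelled $(l,j)$ with $0\le l\le k$ and $1\le j\le n$. Let $x_{l,j}$ be $x_j$ placed in coordinate $(l,j)$. For $1\le l\le k$, let $M$ act as $M_l$ from $\operatorname{span}_j\{x_{l-1,j}\}$ to $\operatorname{span}_j\{x_{l,j}\}$. Set $M=0$ on the orthogonal complement of all these initial spaces. Then $\|M\|\le\mu$.

Let $\mathscr S$ consist of the vectors $x=\sum_ju_j(0)x_{0,j}$, one for each tuple. The semigroup preserves each coordinate, so only the $k$th term of the Picard series reaches level $k$. Hence
\[
\Big\langle X^x(kh),\sum_ju_j(kh)x_{k,j}\Big\rangle=F(M_1,\dots,M_k),
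\]
and $\sup_{x\in\mathscr S}\|X^x(kh)\|\ge Z$.

Fix $k$ and let $\varepsilon\to0$ along the sequence. By \eqref{PZ}, the event that $Z\ge2^{k-2}$ infinitely often has positive probability. It belongs to $\mathscr F_{0+}$, because $kh\to0$. By Blumenthal's law it has probability one. Since $k$ is arbitrary, the theorem follows.
\end{proof}

Combining Theorems \ref{flow}, \ref{main} and \ref{necessity}, we obtain the characterization.

\begin{corollary}
Let $A$ have infinite multiplicity. The following are equivalent:
\begin{itemize}
\item[(i)] $|\{\eta\in\R:\|R(\alpha+i\eta,A)\|>\varepsilon\}|=o(\varepsilon^{-2})$ as $\varepsilon\to0$;
\item[(ii)] equation \eqref{free} generates a flow for every $M\in\calL(H)$.
\end{itemize}
If $\|T(t)\|\le e^{\alpha_0t}$, they are also equivalent to
\begin{itemize}
\item[(iii)] system \eqref{system} is pathwise well-posed for every $M\in\calL(H)$, every regular triple $(A,B,C)$ and every $\nu$.
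\end{itemize}
\end{corollary}

For an arbitrary generator $A$, the corollary applies to $A^\infty$, whose resolvent has the same norm.

\section{Application: a damped stochastic Schr\"odinger system}

Let $\mathscr O$ be a half-space in $\R^n$, $n\ge2$. Put $H=L^2(\mathscr O)$ and $\mathscr U=\mathscr Y=L^2(\partial\mathscr O)$. Let $\A=I-\Delta$ with the Neumann condition, let $C$ be the trace operator, and let $B=C^*$, so that the input acts as a source on the boundary. For $\gamma>0$ and $0<\beta<1$, consider
\begin{align}\label{schr}
\begin{cases}
dX(t)=\Big((i\A-\gamma\A^\beta)X(t)+B\displaystyle\int_{-r}^0d\nu(\theta)U(t+\theta)\Big)dt+MX(t)\,dW(t),\\
Y(t)=X(t)|_{\partial\mathscr O}.
\end{cases}
\end{align}
The semigroup generated by $A=i\A-\gamma\A^\beta$ is contractive, but neither compact nor analytic.

\begin{theorem}
There are absolute constants $c_*,c^*>0$ such that the following hold.
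\begin{itemize}
\item[(i)] If $\beta>1/2$, then \eqref{schr} is pathwise well-posed for every $M\in\calL(H)$, in particular for multiplication by any $q\in L^\infty(\mathscr O)$.
\item[(ii)] If $\beta=1/2$, the equation without input generates a flow whenever $\|M\|<c_*\gamma$. It has no flow for some $M\in\calL(H)$ with $\|M\|\le c^*\gamma$.
\item[(iii)] If $\beta<1/2$, there are $M\in\calL(H)$ of arbitrarily small norm for which the equation without input has no flow.
\end{itemize}
\end{theorem}

\begin{proof}
Use even reflection, the Fourier transform and polar coordinates. Then $A$ becomes multiplication by a function of the radius, acting on functions with values in $L^2$ of a hemisphere. As $n\ge2$, it has infinite multiplicity.

The operator $A$ is normal, with spectrum $\{i\zeta-\gamma\zeta^\beta:\zeta\ge1\}$. Therefore $1/\|R(i\eta,A)\|$ is asymptotic to $\gamma\eta^\beta$ as $\eta\to+\infty$, and is at least $|\eta|$ for $\eta<0$. It follows that
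\[
|\{\eta:\|R(i\eta,A)\|>\varepsilon\}|\sim(\gamma\varepsilon)^{-1/\beta}\qquad(\varepsilon\to0).
\]
Thus $\w(A)$ equals $0$, $\gamma^{-2}$ and $\infty$ in the three cases. Theorems \ref{flow} and \ref{necessity} with $K=1$ give (ii) and (iii).

For (i), choose $s\in(1/4,\beta/2)$. By the trace theorem, $C$ is bounded on $D(\A^s)$. The spectral theorem then gives
\[
\|CT(t)\|+\|T_{-1}(t)B\|\lesssim t^{-s/\beta}e^{-\gamma t/2},\qquad\|CT_{-1}(t)B\|\lesssim t^{-2s/\beta}e^{-\gamma t/2}.
\]
The first bound is square integrable, so $B$ and $C$ are admissible. The second is integrable, so the input-output map is bounded and the transfer function vanishes at $+\infty$. Hence $(A,B,C)$ is regular, and Theorem \ref{main} applies.
\end{proof}

In all three cases, the equation without input is well-posed in mean square for every bounded $M$. The mean square theory therefore detects neither the critical exponent nor the critical noise level.

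\end{document}
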